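# The Exact Footprint Curve for Edge Partitioning of Random Graphs at Critical Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge partitioning divides the edges of a $d$-uniform hypergraph on $n$ vertices into $N$ groups, each of which should touch few vertices. For independently sampled edges, Maheri, Namboodiri and Elia showed that the optimal maximum vertex footprint has order $n/N^{1/d}$ once the average degree is a large enough multiple of $N^{1-1/d}\log N$. We ask for the leading constant as a function of that multiple. We take equal edge probabilities and average degree $cN^{1-1/d}\log N$, fix $c$ and $d$, and let $n\to\infty$ and then $N\to\infty$.

For graphs, we determine the constant explicitly for every $c>0$. It solves
$$x=-c\log\big(1-e^{-x^2}\big)$$
up to $c^*\approx1.257$, where it has a phase transition. Beyond $c^*$ it is strictly smaller than this solution, and is attained by mixing a data-dependent placement with a design. For every $d\ge3$, we determine the constant up to an explicit threshold on $c$. For every $d\ge2$, the relative gain over the best blind placement is $(1.092\ldots+o(1))/(d^2(d-1)c^2)$ as $c\to\infty$. The converse rests on a Poisson bound for intersections of spread random sets. The matching partitions come from a planting argument, which does not give an efficient algorithm.

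## I. Introduction

Distributed systems for large graphs commonly divide the edges among machines and copy each vertex to every machine that needs it [3], [4]. The same problem arises for hypergraphs when each task reads $d$ files [2]. Memory and communication costs are governed by the number of vertices that a machine holds.

*a) Formalization:* For $\mathbf X\subseteq\binom{[n]}d$, the optimal maximum vertex footprint $\pi^\star_{\mathbf X}$ is the least $k$ for which $\mathbf X$ splits into $N$ groups that each touch at most $k$ vertices. Equivalently, we seek $N$ vertex sets of size at most $k$ such that every edge lies inside one of them.

*b) Blind placement and its converse:* The Interweaved-Cliques design [1], [2] chooses these sets without looking at $\mathbf X$ and achieves $O(n/N^{1/d})$. Coverings by affine hyperplanes [5] achieve $(1+o(1))n/N^{1/d}$ in our limit. Counting $d$-sets shows that no placement valid for every $\mathbf X$ does better. In the other direction, the converse of Maheri, Namboodiri and Elia [1] gives $\pi^\star_{\mathbf X}\ge4^{-1/d}n/N^{1/d}$ at average degree $cN^{1-1/d}\log N$, for $c>12\cdot4^{-1/d}$.

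*c) From constant factors to the constant:* This density is critical: the number of edges is comparable to the entropy of a placement. A partitioner that inspects $\mathbf X$ can therefore hope to save a constant fraction of the footprint. We ask exactly how much it can save.

The answer reflects a tradeoff. Unstructured placements are numerous, but they waste space by covering $d$-sets repeatedly. Designs waste nothing, but there are too few of them to fit the realized edges. We resolve this tradeoff completely for graphs, and at small and large $c$ for hypergraphs.

*d) Positioning this work:* The closest earlier result is [1]. Small dense subhypergraphs, which correspond to a single group, are understood up to polylogarithmic factors for a fixed target degree [6], [7]. For vertex bisection of sparse random graphs, the sharp constant was found in [8] under a similar order of limits. We know of no earlier determination of the footprint constant at finite $c$.

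Our converse uses spread sets [9] and the greedy decomposition of [10], [11]. Its sampling step is related to pinning [12] and to lossy population recovery [13]. Our scheme draws on the Rödl nibble [14], spatial coupling [15], planting [16], and the truncated moment arguments used for all-or-nothing transitions [17].

## II. Problem Definition and Setup

### A. Statistical Model

Fix $d\ge2$ and $c>0$, and put $K=N^{1/d}$. Logarithms are natural. Each $d$-set belongs to $\mathbf X$ independently with probability
$$\varphi=c\,d!\,(K/n)^{d-1}\log K .$$
There are then about $m=cnK^{d-1}\log K$ edges, and the average degree tends to $cN^{1-1/d}\log N$.

In the proofs, each $d$-set instead has an independent $\mathrm{Poisson}(\varphi)$ multiplicity. The two models can be coupled to differ in $O_N(1)$ edges on average, which does not affect our results.

### B. Metrics and Objective

"With high probability" (whp) refers to $n\to\infty$ with $N$ fixed. An $o(1)$ term vanishes when $n\to\infty$ and then $N\to\infty$.

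Let $\underline x_d(c)$ be the supremum of the $x$ such that, for all large $N$, whp $\pi^\star_{\mathbf X}>xn/K$. Let $\overline x_d(c)$ be the infimum of the $x$ such that, for all large $N$, whp $\pi^\star_{\mathbf X}\le xn/K$. When these agree, we write $x_d(c)$. As in the definition of $\pi^\star_{\mathbf X}$ in [1], no load-balance constraint is imposed.

### C. Paper Organization

Section III states a converse and an achievability bound and evaluates them. Section IV describes the scheme, and Section V concludes. The remaining proofs are in the appendices.

## III. Main Results

For $\lambda>0$, define
$$L=L(\lambda)=-\log(1-e^{-\lambda}),\qquad \mu_2=\frac1{e^\lambda-1},\qquad \mu_0=L+\lambda\mu_2,\qquad \mu_1=e^{\mu_0-1}.$$
These describe two tangent lines with a common intercept. For all $\Lambda,Y>0$,
$$L(\Lambda)\ge\mu_0-\mu_2\Lambda,\qquad \log(1/Y)\ge\mu_0-\mu_1Y.\tag{1}$$

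Let $u_0(\sigma)$, $u_1(\sigma)$ and $u_2(\sigma)$ be the probabilities that a $\mathrm{Binomial}(d,\sigma)$ variable is $0$, is $1$, and is at least $2$. Informally, $\sigma$ is the fraction of each group that is chosen by looking at $\mathbf X$. Put
$$\Gamma(x,\sigma,\lambda)=\mu_0-x^d(\mu_0u_0+\mu_1u_1+\mu_2u_2).$$

**Lemma 1 (Converse bound).** *Let $x,\lambda>0$. If $c\,\Gamma(x,\sigma,\lambda)\ge x\sigma$ for every $\sigma\in[0,1]$, then $\underline x_d(c)\ge x$.*

*Proof.* See Appendix A-A. We split every placement into a core of negligible entropy and a spread remainder. We then show that two or more remainders cannot intersect more efficiently than Poisson sets. ∎

**Lemma 2 (Achievability).** *Let $x,\lambda>0$, $\sigma\in(0,1]$ and $y\in(0,1)$. Suppose that*
$$q_0=x^du_0,\qquad q_1=x^du_1/y,\qquad q_2=x^du_2/\lambda$$
*sum to one, and that*
$$c\,\big[q_1\log(1/y)+q_2L(\lambda)\big]\le x\sigma.\tag{2}$$
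*Then $\overline x_d(c)\le x$.*

*Proof.* See Section IV. ∎

We need a few elementary facts, proved in Appendix B-A. We have $\mu_1\ge\mu_0$ and $\mu_1>\mu_2$. The function $\mu_0$ is decreasing and equals $1$ at $\lambda_1\approx1.0453$. The function
$$\psi(\lambda)=2\lambda(\mu_1-\mu_2)-L$$
is increasing on $(0,\lambda_1]$ and vanishes at $\lambda_*\approx0.7143$.

**Theorem 1 (Footprint curve for graphs).** *The limit $x_2(c)$ exists for every $c>0$. For $0<\lambda<\lambda_1$, let*
$$z=\frac{\max\{\psi,0\}}{2\lambda\mu_0(\mu_1-1)},\qquad \Delta=\sqrt{z^2+2\mu_1z+1/\lambda}.$$
*As $\lambda$ varies, the entire curve is traced by*
$$c=\frac{\Delta}{2\mu_1(\mu_0-1)z+L/\lambda},\qquad x_2(c)=\frac{1+z}{\Delta}.$$

*Proof.* The displayed $c$ is continuous in $\lambda$ and tends to $0$ and $\infty$ at the two ends, so it takes every positive value. Set $x=(1+z)/\Delta$, $\sigma=1/(1+z)$ and $y=1/\mu_1$. Then
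$$(q_0,q_1,q_2)=(z^2,\,2\mu_1z,\,1/\lambda)/\Delta^2$$
sums to one, and
$$\Gamma(x,\sigma,\lambda)=q_1\log(1/y)+q_2L=x\sigma/c.$$
Thus Lemma 2 applies.

The function $\sigma'\mapsto x\sigma'/c-\Gamma(x,\sigma',\lambda)$ is a strictly concave quadratic, because $2\mu_1>\mu_0+\mu_2$. It vanishes at $\sigma$, where its derivative is
$$\frac x\Delta\big[2\mu_0(\mu_1-1)z-\psi/\lambda\big].$$
This derivative is zero if $z>0$. If $z=0$, it is nonnegative and $\sigma=1$. In both cases the function is nonpositive on $[0,1]$, so Lemma 1 applies. ∎

### A. Sharp Constants for Hypergraphs

**Theorem 2 (Low and high density).** *Fix $d\ge2$.*

*(a) If $c\le c_d^*=\lambda_*^{1/d}/L(\lambda_*)$, then $x_d(c)$ exists and is the unique positive solution of $x=-c\log(1-e^{-x^d})$.*

*(b) Let $\nu=1-\mu_2(\lambda_1)\approx0.4578$. As $c\to\infty$, both $\underline x_d(c)$ and $\overline x_d(c)$ equal*
$$1-\frac{1}{2\nu d^2(d-1)c^2}+o(c^{-2}).$$

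*Proof.* (a) Let $x$ be the solution and put $\lambda=x^d$, so that $\lambda\le\lambda_*$. Lemma 2 applies with $\sigma=1$. For any $\sigma$ we have $u_0+u_1\le1-\sigma^2\le2(1-\sigma)$. Hence
$$x\sigma/c-\Gamma=\lambda\big[(\mu_0-\mu_2)u_0+(\mu_1-\mu_2)u_1\big]-(1-\sigma)L\le(1-\sigma)\psi\le0,$$
and Lemma 1 applies.

(b) Take $\lambda=\lambda_1$, so that $\Gamma=1-x^d+\nu x^du_2$. Let $1-x^d=a/c^2$ with $a>0$ fixed. Since $u_2\ge\sigma^2$ and $u_2=\binom d2\sigma^2+O(\sigma^3)$,
$$c^2\max_\sigma\,(x\sigma/c-\Gamma)\longrightarrow a_0-a,\qquad a_0=\frac1{2\nu d(d-1)}.$$
The limit is attained along $\sigma=1/(\nu d(d-1)c)$. If $a>a_0$, Lemma 1 applies for large $c$.

If $a<a_0$, use this $\sigma$ and choose $y$ so that the $q_r$ sum to one. Then $q_1=x^du_1+\epsilon_0$, where
$$\epsilon_0=1-x^d+x^du_2(1-1/\lambda_1)$$
is positive and $O(c^{-2})$. So $y<1$ and $q_1\log(1/y)=\epsilon_0+O(c^{-3})$. The bracket in (2) is therefore $\Gamma+O(c^{-3})$, and Lemma 2 applies for large $c$. ∎

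**Corollary 1 (Phase transition).** *For $c\le c_2^*\approx1.257$ we have $x_2(c)=cL(x_2(c)^2)$. For $c>c_2^*$ we have $x_2(c)<cL(x_2(c)^2)$. In particular, $x_2$ is not analytic at $c_2^*$.*

*Proof.* The equality is Theorem 2(a). If $c>c_2^*$, then $z>0$ in Theorem 1. Strict concavity and (1) give $x/c<\Gamma(x,1,\lambda)=\mu_0-\mu_2x^2\le L(x^2)$. ∎

### B. Examples and Remarks

**Example 1 (Points on the curve).** Theorem 1 gives the following rounded values.

| $c$ | 0.5 | 1 | 1.257 | 1.916 | 5.758 |
|---|---|---|---|---|---|
| $x_2(c)$ | 0.599 | 0.782 | 0.845 | 0.930 | 0.992 |
| $\sigma$ | 1 | 1 | 1 | 0.618 | 0.193 |

Just above $c=6$, the bounds of [1] place the constant in $[1/2,\sqrt2]$. Its value is about $0.993$.

**Remark 1 (The plain union bound).** A fixed placement covers at most a fraction $x^d$ of all $d$-sets. A union bound based on this fact gives $x\ge cd\log(1/x)$, which permits a gain of order $1/c$. The true gain has order $1/c^2$.

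**Remark 2 (Unequal probabilities).** By monotone coupling, the lower bounds hold in the $d$-uniform model of [1] whenever all $\varphi_{\mathbf e}\ge\varphi$. The upper bounds hold whenever all $\varphi_{\mathbf e}\le\varphi$.

## IV. Achievable Scheme: A Staggered Design

Each group will consist of $\ell$ parts of nearly equal size. A fraction $\sigma$ of the parts are *free*, and the others are *fixed*. The $d$-sets fall into three classes, of shares about $q_0$, $q_1$ and $q_2$:

- The first class is tiled by fixed parts.
- In the second, one free vertex selects fixed parts that contain its edges.
- The third is covered using several free vertices. Its last uncovered edges are the most expensive to capture, so we stagger the schedule and give every group an equal share of early and late work.

### A. Parameters

Lemma 7 below absorbs a small fraction of the edges. We may therefore lower $c$ slightly and make (2) strict. Perturbing the parameters, we may also assume that $\sigma<1$ and $y=\zeta^{d-1}$, where $\zeta=\alpha/\beta$ for integers $0<\alpha<\beta$. Choose large constants $J$, $\ell$ and $W$, in that order.

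Call the first $f=\lfloor\sigma\ell\rfloor$ positions of $[\ell]$ free. For $I\in\binom{[\ell]}d$ put $I^*=I\cap[f]$, and let $\omega_r$ be the fraction of sets $I$ with $|I^*|=r$. Define
$$w_0=x^d\omega_0,\qquad w_1=x^d\omega_1/y,\qquad w_r=x^d\omega_r/\lambda\quad(r\ge2),$$
adjusting $\lambda$ slightly so that these sum to one. With $(\ell)_d=d!\binom\ell d$, put
$$\gamma=\frac{c\,(\ell)_d^{1/d}}{xf},\qquad \kappa_1=\gamma w_1\log(1/y),\qquad \kappa_2=\gamma(1-w_0-w_1)L(\lambda).$$
As $\ell\to\infty$, $\kappa_1+\kappa_2$ tends to the ratio of the two sides of (2). Thus $\kappa_1+\kappa_2+5\eta<1$ for some $\eta>0$ independent of $\ell$. Set $\theta=1-\kappa_1-2\eta$.

Give each $I$ with $|I^*|\ge2$ a stage $j(I)\in[J]$ so that, for all $i\in[f]$ and $j\in[J]$,
$$\sum_{I\ni i:\ j(I)=j}\frac1{|I^*|}\le(1+\eta)\frac{(1-\omega_0-\omega_1)\binom\ell d}{fJ}.\tag{3}$$
A uniformly random assignment works for large $\ell$, by Hoeffding's inequality.

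Let $b=\lceil1/\zeta\rceil$, let $M$ be the least power of $\beta$ above $\log^3N$, and let $P=\beta M^{b-1}$. Choose an integer $R$ so that $Q=MRP$ satisfies $N(\ell)_d/Q^d\to x^d$. The part size is $s=n/Q$. Then
$$\varphi s^{d-1}\binom\ell d\Big/f=(\gamma x^d+o(1))\log K.\tag{4}$$

### B. Labels and Fixed Parts

Discard $O_N(1)$ vertices for divisibility. Divide the rest evenly into $M$ *types*, each type into $R$ *regions*, and each region into *atoms* indexed by $[M]^b\times[\alpha]$. A *line* consists of the $M$ atoms obtained by varying one of the first $b$ coordinates, called its *direction*. A line contains $s/\zeta$ vertices.

**Lemma 3 (Splitting a region).** *A region has a random partition into $P$ numbered parts, each contained in an associated line, with the following properties. The line of each part is uniformly distributed. Given that line, the part contains each of its atoms independently with probability $\zeta$.*

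*Proof.* See Appendix B-B. ∎

Fix a $P^d\times\ell$ array over $[P]$ in which any $d$ columns display every $d$-tuple exactly once. For large $N$, a product of Reed–Solomon codes over the prime-power factors of $P$ provides one.

Label the $d$-sets of types independently, as follows. Choose a *rank* $r$ with probability $w_r$, and *mark* a uniformly random $r$ of the $d$ types. If $r\ge2$, also choose a uniform $t_0\in\{0,\dots,W-1\}$. The set is *active at stage* $j\in[J]$ in round $t$ if $t\equiv t_0+j\pmod W$. It *wraps* if $t_0+J>W$.

A $d$-set $e$ of vertices with distinct types inherits this label, and $e^*$ denotes its marked vertices. The other $d$-sets carry $o(m)$ edges and are ignored until the end. Finally, each vertex independently assigns a uniform direction to each type.

### C. The Rounds

We create groups in rounds $t=1,\dots,W$, recording which $d$-sets they *hit*. Put $g_0=1$ and $g_t=g_{t-1}e^{-1/(Wg_{t-1})}$. The bounds $1-a\le e^{-a}\le1-a+a^2/2$ give first $g_t\ge1-t/W$, and then $g_W\le(1+\log W)/(2W)$.

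*Step 1 – Opening candidates.* A *candidate* consists of a shift $h\in\mathbb Z_J$ and one region for each position, all of distinct types. It is *admissible* if, for every $I\in\binom{[\ell]}d$:

- the label of the types at $I$ marks exactly those at $I^*$;
- if $I^*=\emptyset$, the product of the regions at $I$ is still unhit;
- if $|I^*|\ge2$, the label is active at stage $j(I)+h\pmod J$.

Let $p_t^{\rm adm}$ be the product, over all $I$, of $w_0g_{t-1}$, $w_1/d$ or $w_r/(\binom drW)$, according as $r=|I^*|$ is $0$, $1$ or larger. Open each admissible candidate independently with probability
$$\frac{N}{WJP^d(MR)^\ell\,p_t^{\rm adm}}=o(1).$$
An opened candidate splits the regions at its fixed positions afresh and independently, by Lemma 3. Each row of the array selects one part from each of these regions and starts one group.

*Step 2 – Joining groups.* Let $v$ have one of the group's free types. It is *eligible* if the group's lines have the directions that $v$ assigned to their types, and every $d$-set formed by $v$ and vertices on $d-1$ different lines was unhit before this round. Put
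$$p_t^{\rm el}=b^{-(\ell-f)}\,g_{t-1}^{\binom{\ell-f}{d-1}}.$$

Consider the edges of $\mathbf X$ formed by $v$ and vertices on $d-1$ different lines of the group. Let $\mathcal N(v)$ be the set of atoms containing those other vertices. Define
$$\xi(v)=\zeta^{-|\mathcal N(v)|}\;\mathbf 1\big[\mathcal N(v)\text{ lies in the fixed parts}\big]\;\mathbf 1\big[\zeta^{-|\mathcal N(v)|}\le K^{\kappa_1+\eta}\big]$$
and $\chi(v)=\mathbf 1[v\text{ eligible}]\,\xi(v)/p_t^{\rm el}$. Independently for all vertices and groups, $v$ *joins* with probability $\chi(v)/(RP)$. This is at most $K^{-\theta}$ for large $N$.

*Step 3 – Recording hits.* A group *hits* $e$ if all of $e^*$ has joined it and the remaining vertices lie in its fixed parts. In rank one, the remaining vertices need only lie on its lines. Even then, an edge of $\mathbf X$ that is hit lies inside the group, by the definition of $\xi$.

Rank-zero hits fill whole products of regions. Rank-one hits fill whole *cells*, where a cell is the product of a vertex with $d-1$ lines in its assigned directions.

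### D. Analysis of the Rounds

Let $\mathcal G_t$ contain $\mathbf X$ and all choices made before Step 2 of round $t$. Let $Z_e$ count the groups of that round that hit $e$.

**Lemma 4 (Coverage).** *The following hold for each round $t$, uniformly in the vertices concerned.*

*(a) Take a fixed number of vertices in distinct regions. Condition on the labels among their types and on the directions they assign to these types. The events that their labelled $d$-subsets are unhit after round $t$ are asymptotically independent. The limiting probability is $g_t$ in ranks zero and one. It is $e^{-\lambda j/J}$ for a higher-rank set that has been active in $j$ rounds.*

*(b) Given that $e$ is active, $\mathbb E[Z_e\mid\mathcal G_t]\to\lambda/J$ in $L^2$, and $\mathbb E(Z_e-1)_+\le\lambda^2/J^2$ for large $N$.*

*Proof.* See Appendix A-B. ∎

Call $e$ *live* if it is active, does not wrap, and was unhit before the current round. For $0\le j\le J$, define
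$$h_j=1-e^{-\lambda(J+1-j)/J},\qquad k_j=(h_j-1-\log h_j)/h_0.$$
A live set at stage $j$ has *cost* $k_e=\varphi k_j$, and all other sets have cost zero. Appendix B-A shows that
$$\frac1J\sum_{j=1}^Je^{-\lambda(j-1)/J}k_j\le\frac{L(\lambda)}\lambda.\tag{5}$$

Let $p_i(v)$ be the probability, given $\mathcal G_t$, that $v$ belongs to group $i$. Put
$$\deg_i(v)=\sum_{e:\ v\in e^*}\frac{k_e}{|e^*|}\prod_{u\in e\setminus\{v\}}p_i(u).$$
Call the group *good* if $\sum p_i(v)=(1+o(1))s$ over each of its $\ell$ types, and
$$\sum_vp_i(v)\big(\deg_i(v)-(\kappa_2+\eta)\log K\big)_+=o(s\log K).\tag{6}$$
The tolerances here are chosen to vanish sufficiently slowly.

**Lemma 5 (Good groups).** *The number of groups in each round, divided by $N/W$, tends to $1$ in $L^1$. The groups that are not good make $o(n^d)$ hits in expectation.*

*Proof.* See Appendix A-C. ∎

### E. Partition Refinement for $\mathbf X$

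So far the placement has used only the rank-one edges. We now plant higher-rank edges that fit it, and show that this barely changes the law of the hypergraph.

Define $\mathbf X_t$ by resampling $\mathbf X$ on the non-wrapping sets of rank at least two. Such a set receives Poisson mean $\varphi/h_0$ if it has been hit by round $t$. Otherwise it receives mean $\varphi h_j/h_0$, where $j$ is its number of completed stages. In particular, $\mathbf X_0$ has the law of $\mathbf X$.

**Lemma 6 (Planting).** *The laws of $\mathbf X_0$ and $\mathbf X_W$ have a coupling under which they differ in $O(m/J)+o(m)$ edges in expectation. The implied constant depends only on $\lambda$ and is locally bounded in $\lambda$.*

**Lemma 7 (Leftover edges).** *For every $a\in(0,1)$ there is $\epsilon>0$ such that the following holds for large $N$ and $n\ge n_0(N)$. A $d$-uniform hypergraph with at most $\epsilon nK^{d-1}\log K$ edges, no two of which share two vertices, has optimal footprint at most $7an/K$.*

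These are proved in Appendices A-D and B-C.

*Proof of Lemma 2.* Fix $\epsilon>0$. Let $\Psi(\mathbf X)$ be the least number of edges left uncovered by $N$ sets of size at most $(1+\epsilon)xn/K$.

Retain the good groups, discarding any in excess of $N$. Whp each has $(1+o(1))\ell s$ vertices, which meets the size bound when $\ell$ is large. By Lemma 5, the groups not retained make $o(n^d)$ hits in expectation. By Lemma 4, the expected numbers of uncovered edges of $\mathbf X_W$ are as follows, up to $o(m)$:

- At most $Jm/W$ lie on wrapping sets.
- At most $mh_J/h_0=O(m/J)$ lie on other sets of rank at least two.
- At most $g_Wm$ have rank zero, since these edges are independent of the placement given the labels.
- At most $g_Wm$ have rank one. Each cell contains a Poisson number of edges with mean $\Theta(\log K)$, so the total expected absolute deviation over all cells is $o(m)$.

Lemma 6 now gives $\mathbb E\Psi(\mathbf X)\le\epsilon m$ for suitable $J$ and $W$. One edge changes $\Psi$ by at most one, so $\operatorname{Var}\Psi\le m$ by the Poisson Poincaré inequality. Hence $\Psi\le2\epsilon m$ whp.

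On average, only $O_N(1)$ pairs of edges share two vertices. Setting these aside, Lemma 7 covers the leftover edges, together with those removed when $c$ was lowered, at an arbitrarily small extra multiple of $n/K$. ∎

## V. Conclusions

For random graphs of average degree $c\sqrt N\log N$, with $n\to\infty$ before $N$, the optimal footprint follows an explicit curve. Unstructured placement suffices up to $c\approx1.257$, and beyond that point a design component improves on it. For every fixed edge size, the benefit of inspecting the hypergraph decays as $c^{-2}$, with an explicit constant.

We have not determined the curve for $d\ge3$ at finite $c>c_d^*$. It also remains open whether a polynomial-time partitioner can reach the curve.

## Appendix A: Main Proofs

### A. Proof of Lemma 1

The notation introduced here is local to this proof. Lowering $x$ slightly makes the hypothesis strict, uniformly in $\sigma$.

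Suppose a partition has footprint at most $xn/K$. Let $A\subseteq[N]$ be the set of groups containing a uniformly random vertex. Then $\Pr(i\in A)\le x/K$ for all $i$. Steps 1–4 hold uniformly for all random sets with this property.

Fix a small $\epsilon>0$. Put $\rho=e^{-\sqrt{\log N}}$ and $\tau_j=(\log N)^{-2j}$. A random set $R$ is *spread* if $\Pr(I\subseteq R)\le\rho^{|I|}$ for all $I$.

*Step 1 – A record of small entropy.* Every random set $R$ has a subset $I=I(R)$ such that $R\setminus I$ is spread given $I$, and
$$H(I)\le\mathbb E|I|\log(1/\rho)+1.$$
To see this, start with the support $\mathcal F$ of $R$. Choose a maximal $I$ with $\Pr(I\subseteq R\mid R\in\mathcal F)\ge\rho^{|I|}$. Assign it to the members of $\mathcal F$ that contain it, delete those members, and repeat. Maximality gives spreadness. A piece extracted when mass $r$ remains has probability at least $r\rho^{|I|}$. The entropy bound then follows from $\int_0^1\log(1/r)\,dr=1$.

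Put $h=\lceil1/\epsilon\rceil$, $\delta=\epsilon/h$ and $R^0=A$. For $l=1,\dots,h$, let $B^l$ retain each element of $R^{l-1}$ independently with probability $\delta$. Obtain $I^l$ by applying the decomposition to the law of $R^{l-1}$ given $B^1,I^1,\dots,B^l$. Set $R^l=R^{l-1}\setminus I^l$ and $C^l=A\setminus R^l$.

Choose an independent uniform $l^*\in[h]$. The *record* is
$$D=(l^*,B^1,I^1,\dots,B^{l^*},I^{l^*}).$$
It determines the *core* $C=C^{l^*}$, and the *remainder* $R=R^{l^*}$ is spread given $D$. Write $\Pr(i\in R)=x\sigma_i/K$, and let $\bar\sigma$ be the average of the $\sigma_i$. Subadditivity of entropy gives, for large $N$,
$$H(D)=O(\epsilon)K^{d-1}\log K,\qquad H(A,D)\le(x\bar\sigma+O(\epsilon))K^{d-1}\log K.\tag{7}$$

*Step 2 – The record predicts tests.* A *test* is a pair of random sets $U'\subseteq U\subseteq[N]$, independent of the above, with $\Pr(i\in U)\le\tau_1$ for all $i$. Put
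$$G^l=\Pr_{U,U'}\big(A\cap U'=\emptyset,\ R^l\cap U=\emptyset\big),\qquad G=G^{l^*}.$$
We claim that each test has a predictor $\widehat G(D)\in[0,1]$ such that, conditionally on any value of $A$,
$$\Pr(\widehat G>G+2\epsilon)\le N^{-2},\qquad \mathbb E|\widehat G-G|\le4\epsilon.\tag{8}$$

The sequences $(r^z)_{z\ge0}$ with $1-\delta<r<1$ span a dense subspace of $c_0$. Indeed, an $\ell^1$ sequence annihilating them has a generating function that vanishes on an interval. So there are finitely many $a_k\in\mathbb R$ and $\vartheta_k\in(0,1)$, depending only on $\epsilon$, with
$$\sup_{z\ge0}\Big|\mathbf 1[z=0]-\sum_ka_k(1-\delta\vartheta_k)^z\Big|\le\epsilon.$$
Define
$$F_k(B)=\mathbb E_{U,U'}\big[\mathbf 1[C^{l-1}\cap U'=\emptyset]\,(1-\vartheta_k)^{|U\cap B|}\big].$$
Given $A$ and the earlier steps, the mean of $\sum_ka_kF_k(B^l)$ is within $\epsilon$ of $G^{l-1}$.

The function $F=(F_k(\emptyset)-F_k)/\tau_1$ takes values in $[0,1/\tau_1]$. Deleting an element decreases it by an amount in $[0,1]$, and by concavity these decreases sum to at most $F$. Such self-bounding functions of independent variables satisfy [18]
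$$\Pr(|F-\mathbb EF|\ge a)\le2\exp\big(-a^2/(2\mathbb EF+2a/3)\big).$$
Thus $\sum_ka_kF_k(B^l)$ is within $2\epsilon$ of $G^{l-1}$, except with probability $e^{-\Omega_\epsilon(\log^2N)}$. Let $\widehat G$ be this sum at $l=l^*$, clipped to $[0,1]$. Since $G^l$ increases with $l$, the difference $G-G^{l^*-1}$ is nonnegative and has conditional mean at most $1/h$. This proves (8).

*Step 3 – A Poisson bound.* Take $d$ independent copies $(A_j,C_j,R_j,D_j)$, and write $\mathbf D=(D_1,\dots,D_d)$. An element is *common* if it lies in every $A_j$. Its *order* is the number of cores that omit it. Let $Y_0,Y_1,Y_2$ be the expected numbers, given $\mathbf D$, of common elements of order $0$, $1$ and at least $2$. Then
$$\mathbb EY_r\le\frac{x^d}N\sum_iu_r(\sigma_i).\tag{9}$$
Below, $\mathrm{err}$ denotes a nonnegative function of $\mathbf D$ with mean $O(\epsilon)$. Let $V$ be the event that no common element has order at least two. We show that
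$$\Pr(V\mid\mathbf D)\ge e^{-Y_2}-\mathrm{err}.\tag{10}$$

Condition on $\mathbf D$. Put $w_j(i)=\Pr(i\in A_j\mid D_j)$ and $w(i)=\prod_jw_j(i)$. Fix $i$, and let $\mathbb P_j$ be the law in which copies $j+1,\dots,d$ are further conditioned to contain $i$. Let $V^{<i}$ be the version of $V$ that concerns only elements below $i$. If $i$ has order at least two, then
$$\mathbb P_d(V^{<i+1})=\mathbb P_d(V^{<i})-w(i)\,\mathbb P_0(V^{<i}).\tag{11}$$

We remove the conditionings one at a time. Let
$$T_j=\{i':\ \mathbb P_j(i'\in R_l)>\tau_j\text{ for some }l\ne j\}.$$
If $w(i)\ge N^{-2}$, then $|T_j|=O(\log N/\tau_j)$. Indeed, let $T$ be the part of $T_j$ due to copy $l$. Spreadness and Jensen's inequality give
$$(1+\rho)^{|T|}\ge\mathbb E\big[2^{|R_l\cap T|}\mid D_l\big]\ge N^{-2}\,2^{\tau_j|T|}.$$

Let $V_j$ be the version of $V^{<i}$ that ignores $T_j$. An element of order at least two lies outside some core other than the $(j+1)$st. Hence $\mathbb P_j(V_j)\le\mathbb P_j(V_{j+1})+|T_j|\tau_{j+1}$ for $j<d$. Also $V^{<i}\subseteq V_1$ and $\mathbb P_d(V_d)\le\mathbb P_d(V^{<i})+|T_d|\rho$. With $\Delta_j(i)=(\mathbb P_{j-1}(V_j)-\mathbb P_j(V_j))_+$, we obtain
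$$\mathbb P_0(V^{<i})\le\mathbb P_d(V^{<i})+\sum_j\Delta_j(i)+O(1/\log N).\tag{12}$$

To bound $\Delta_j(i)$, consider the elements below $i$ and outside $T_j$ that lie in every $A_l$ with $l\ne j$. Let $U$ consist of those in at least one of the corresponding remainders, and $U'$ of those in at least two. This is a test whose law depends only on $i$ and the other records. Moreover, $V_j=\{A_j\cap U'=\emptyset,\ R_j\cap U=\emptyset\}$. Averaging over $D_j$ and using (8),
$$\mathbb E[w_j(i)\Delta_j(i)]\le\mathbb E\big[\mathbf 1[i\in A_j]\,|G-\widehat G|\big]+\mathbb E\big[w_j(i)(\widehat G-G)_+\big]\le\frac{6\epsilon x}K+N^{-2}.$$
Therefore $\mathbb E\sum_iw(i)\Delta_j(i)=O(\epsilon)$. Elements with $w(i)<N^{-2}$ contribute at most $1/N$ in total.

Iterating (11) and (12) gives $\Pr(V\mid\mathbf D)\ge\prod_i(1-w(i))-\mathrm{err}$, with the product over elements of order at least two. Each of these has $w(i)\le\rho$, so (10) follows.

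*Step 4 – Elements of order one.* Let $E_j$ be the event that $R_j$ misses $\bigcap_{l\ne j}C_l$. Among the elements lying in every $A_l$ with $l\ne j$, let $U$ again consist of those in at least one of the corresponding remainders. Let $U'$ consist of those in at least two, or in exactly one $R_l$ with $l<j$. For this test, $G$ is the probability of $V\cap E_1\cap\dots\cap E_{j-1}$ given copy $j$ and $\mathbf D$. Furthermore,
$$\mathbb E[\mathbf 1_{E_j}G\mid\mathbf D]\ge\Pr(E_j\mid\mathbf D)\,\mathbb E[G\mid\mathbf D]-2\,\mathbb E\big[|G-\widehat G|\mid\mathbf D\big].$$
Let $p(\mathbf D)$ be the conditional probability that a common element exists. Applying the last inequality for $j=1,\dots,d$ and using (10), we get
$$1-p(\mathbf D)\ge(1-Y_1)_+\,e^{-Y_2}-\mathrm{err}\qquad\text{whenever }Y_0=0.\tag{13}$$

*Step 5 – Counting placements.* Let $\phi(p)=\min\{\mu_0,\log(1/p)\}$, a bounded Lipschitz function. For $Y\in[0,1]$ and $\Lambda\ge0$,
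$$\phi\big(1-(1-Y)e^{-\Lambda}\big)\ge\mu_0-\mu_1Y-\mu_2\Lambda.$$
Indeed, when the argument $p\in(0,1)$ is fixed, $\Lambda$ is concave in $Y\in[0,p]$. It suffices to check the two endpoints, which are covered by (1). The cases $p=0,1$ follow by continuity. Since $Y_0$ is an integer, (9) and (13) yield
$$\mathbb E\,\phi(p(\mathbf D))\ge\frac1N\sum_i\Gamma(x,\sigma_i,\lambda)-O(\epsilon).\tag{14}$$

Order each edge randomly. Given their number, which is whp asymptotic to $m$, the edges have bounded density with respect to independent uniform tuples in $[n]^d$.

Consider labellings of the vertices by a fixed finite alphabet. At most $e^{nH(\mathsf P)}$ labellings have empirical law $\mathsf P$. For each, the edge labels have empirical law $\mathsf Q$ with probability $O_N(1)\,e^{-|\mathbf X|\,\mathrm{KL}(\mathsf Q\|\mathsf P^{\otimes d})}$. There are polynomially many pairs $(\mathsf P,\mathsf Q)$. Thus, whp, every labelling satisfies
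$$|\mathbf X|\,\mathrm{KL}(\mathsf Q\|\mathsf P^{\otimes d})\le nH(\mathsf P)+\sqrt n.\tag{15}$$

The alphabet of $(A,D)$ depends only on $N$ and $\epsilon$. We can therefore assign records to the vertices so as to realize the law of $(A,D)$ up to $O_{N,\epsilon}(1/n)$.

Apply (15) first to the labels $D$. By (7) and Pinsker's inequality, the records on the edges are within $O(\sqrt\epsilon)$ of independent in total variation. Next apply (15) to the labels $(A,D)$. Every edge has a common element, so the chain rule bounds the divergence below by $\mathbb E_{\mathsf Q}\log(1/p(\mathbf D))$. With (7) and (14), this gives
$$\frac cN\sum_i\Gamma(x,\sigma_i,\lambda)\le x\bar\sigma+O(\sqrt\epsilon).$$
For small $\epsilon$, this contradicts the strict hypothesis. ∎

### B. Proof of Lemma 4

We use induction on $t$, the case $t=0$ of (a) being trivial. The *past* consists of $\mathbf X$, the labels, the directions and the earlier rounds.

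*Step 1 – The weights average to one.* For a vertex $u$ on a line of a group, put $\xi(u)=\zeta^{-1}\mathbf 1[u\text{ lies in the part}]$. Fix the lines, boundedly many distinct vertices $v$ of free types, and at most one vertex $u$ on each line. We claim that
$$\mathbb E\Big[\prod\xi(v)\prod\xi(u)\ \Big|\ \text{lines},\mathbf X\Big]\to1\quad\text{in }L^2.\tag{16}$$

By (4), the number of edges defining $\mathcal N(v)$ is Poisson with mean $(\gamma w_1+o(1))\log K$. Each contributes at most $d-1$ atoms, so the cap in $\xi(v)$ holds with probability $1-o(1)$. When all caps hold, Lemma 3 shows that the expectation in (16) is $\zeta^{-O}$. Here $O$ counts the repetitions among the sets $\mathcal N(v)$ and the atoms of the vertices $u$.

The sets $\mathcal N(v)$ are independent, and their laws are invariant under permuting the atoms of each line. Under the caps they have size $O(\log K)$. So $O$ is dominated by a binomial variable of mean $O(\log^2K/M)=o(1)$, which proves (16).

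*Step 2 – Sampling a group.* Form a sample group from a uniform shift, uniform regions, a uniform row of the array, and fresh splittings. Given the past, the expected sum of any quantity over the groups of round $t$ equals $N/W$ times its mean over the sample group, weighted by $\mathbf 1[\text{admissible}]/p_t^{\rm adm}$.

The sample's types and lines can be generated from $\ell$ uniform representative vertices and uniform directions. Admissibility, and the eligibility of specified vertices, depend only on the labels, directions and hit indicators among these vertices and the representatives. This holds because hits of rank at most one fill whole products of regions or whole cells.

By (16) and the induction hypothesis, we may therefore compute such means, up to $o(1)$, by replacing each $\xi$ with $1$ and using the product law in (a).

*Step 3 – Hit rates.* Let $\Lambda_e=\mathbb E[Z_e\mid\text{past}]$, where $e$ has rank $r$. There are $\omega_r(\ell)_d/\binom dr$ injections $e\to[\ell]$ that send exactly $e^*$ to free positions. A marked vertex contributes a factor $\chi(v)/Q$. An unmarked vertex contributes $\xi(u)/Q$, or $1/(\zeta Q)$ in rank one.

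Now average over the shift, the directions and the other $\ell-d$ representatives. Replace the weights using (16), and apply the induction hypothesis with one and with two independent sets of representatives. This gives convergence in $L^2$. All admissibility and eligibility probabilities cancel, except those concerning $e$ itself. Since $N(\ell)_d/Q^d\to x^d$,
$$\Lambda_e-\frac{\mathbf 1[e\text{ unhit}]}{Wg_{t-1}}\to0\quad(r\le1),\qquad \Lambda_e-\frac\lambda J\,\mathbf 1[e\text{ active}]\to0\quad(r\ge2).$$
In the second case, exactly one of the $J$ shifts matches the stage of an active set.

*Step 4 – Independence.* Given the past, candidates act independently, and each opens with probability $o(1)$. We check that hits of $e$ accompanied by another hit from the same candidate, among the chosen vertices, have expected number $o(1)$.

A second hit of $e$ is impossible in rank zero. Otherwise it requires a marked vertex to join another of the candidate's groups, which has conditional probability at most $P^dK^{-\theta}=o(1)$. A hit of $e'\ne e$ requires a vertex of $e'\setminus e$ either to join such a group or to lie in one of the candidate's fixed regions. The first case has the same bound. The second requires a random representative to land in that vertex's region, and contributes $o(1)$ by (16).

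The hit counts are thus asymptotically independent Poisson variables with means $\Lambda_e$. This proves (a). For active $e$, it also gives $\mathbb E(Z_e-1)_+\to\lambda/J-1+e^{-\lambda/J}\le\lambda^2/(2J^2)$.

Finally, given the past, $\mathbb E[Z_e\mid\mathcal G_t]$ is a sum of independent terms, one per candidate. For active $e$, each term is at most $P^dK^{-2\theta}$. The conditional variance is therefore $o(1)\Lambda_e$, which completes (b). ∎

### C. Proof of Lemma 5

We use the sampling rule of Appendix A-B, Step 2. Applied to one and to two samples, it shows that the conditional mean number of groups is $(1+o(1))N/W$ in $L^2$. The conditional variance is at most $P^d$ times this mean. This proves the first assertion.

A fixed part has $\mathrm{Binomial}(M,\zeta)$ atoms. For a free type, $\sum p_i(v)/s$ is the average of $\chi(v)$ over that type. Its first and second moments tend to one, as we see by sampling one and two vertices of the type. So the size conditions fail for $o(N)$ groups in expectation.

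For (6), fix a set $I$ with $|I^*|\ge2$ whose label does not wrap and is at stage $j$. Sample $v$ at one free position of $I$, and vertices $u$ on the lines at its fixed positions. Let $\Theta$ be the average of $\mathbf 1[e\text{ unhit}]\prod\chi(v')$ over vertices $v'$ at the other free positions of $I$, where $e$ is the resulting $d$-set.

There is at least one such position, so two independent choices of the $v'$ give distinct $d$-sets with probability $1-o(1)$. Expanding the square gives
$$\mathbb E\Big[\mathbf 1[\text{admissible, no wrap}]\,\chi(v)\prod\xi(u)\,\big(\Theta-e^{-\lambda(j-1)/J}\big)^2\Big]\to0.$$
The contribution of $I$ to $\deg_i(v)$ is $\varphi s^{d-1}k_j/|I^*|$ times the average of $\Theta\prod\xi(u)$ over the $u$. Cauchy–Schwarz and (3)–(5) now show that (6) fails for $o(N)$ groups in expectation.

Lastly, a good group makes $(1+o(1))Hs^d$ hits on average, where $H=\sum_Iy^{-\mathbf 1[|I^*|=1]}$. By the sampling rule, all groups of a round together make $(1+o(1))(N/W)Hs^d$ hits on average. Subtracting proves the second assertion. ∎

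### D. Proof of Lemma 6

Fix a round $t$ and condition on $\mathcal G_t$. The sets $S_i$ of vertices that join the groups are then independent product sets. In $\mathbf X_t$, a live set at stage $j$ has mean $\varphi h_j/h_0$, which is *raised* to $\varphi/h_0$ if the set is hit. Fix $\delta\in(0,1)$.

*Step 1 – A good group cannot be located.* Let $i$ be good. We show that any set $T$ of size at most $2s$, computed from $\mathbf X_t$ and independent randomness, satisfies $|T\cap S_i|\le\delta s$ whp.

It suffices to treat the observation in which only group $i$ raises means. From it one can simulate $\mathbf X_t$, by drawing the other groups and resampling the live sets that they hit.

Write $S=S_i$. Let $\mathcal E(C)$ consist of the live sets that the group would hit if $S=C$, and let $k(C)$ be their total cost. Let $\mathcal L(C)$ be the likelihood ratio of raising $\mathcal E(C)$ against raising nothing.

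Share the cost of each $e\in\mathcal E(S)$ equally among $e^*$. Given $v\in S$, the share of $v$ has mean $\deg_i(v)$ and variance $O_N(1/n)$. By (6), whp,
$$k(C)\le(\kappa_2+\eta)|C|\log K+o(s\log K)\qquad\text{for all }C\subseteq S.$$

The $\vartheta$th moment of the likelihood ratio of one raised set is
$$\exp\Big[\frac\varphi{h_0}\big(h_j^{-\vartheta}-1-\vartheta(1-h_j)\big)\Big].$$
For a small constant $\vartheta>0$, this is at most $e^{\vartheta(1+\eta)k_e}$. Markov's inequality and a union bound give $\mathcal L(C)\le e^{(1+\eta)k(C)+|S|/\vartheta}$ for all $C\subseteq S$, except with probability $(2/e)^{|S|}$. Since $|S|=\Theta(s)$ whp, we have whp
$$\mathcal L(C)\le K^{(\kappa_2+2\eta)|C|+o(s)}\qquad\text{for all }C\subseteq S.\tag{17}$$

The posterior weight of a set $\widetilde S$ is proportional to its prior probability times $\mathcal L(\widetilde S)$. The normalizer is the likelihood ratio of the observation, so it is at least $1/n$ with probability at least $1-1/n$. Given $S$, the ratio $\mathcal L(\widetilde S)/\mathcal L(S\cap\widetilde S)$ involves only unraised sets and has mean one. The prior probability of containing $C$ is at most $K^{-\theta|C|}$.

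Fix $\delta'>0$. By (17) and Markov's inequality, whp the posterior mass of $\{|\widetilde S\cap S|\ge\delta's\}$ is at most
$$n^2\sum_{C\subseteq S,\ |C|\ge\delta's}K^{-(\theta-\kappa_2-2\eta)|C|+o(s)}\le n^2\,2^{|S|}K^{-\eta\delta's+o(s)}.$$
For each large $N$, this tends to zero as $n\to\infty$.

Now take $a=\lceil3/\delta\rceil$ and $\delta'=a^{-2}$. If $a$ sets each meet $T$ in more than $\delta s$ vertices, then two of them share at least $\delta's$ vertices. Apply this to $a$ independent posterior samples. Jensen's inequality gives
$$\Pr(|T\cap S|>\delta s)^a\le\binom a2\Pr(|S\cap\widetilde S|\ge\delta's)\to0.$$

*Step 2 – Intersections with all groups.* Put $m_i(T)=\mathbb E|T\cap S_i|$ for deterministic $T$. Whp, for all $T$ with $|T|\le2s$ and both $a\in\{1+\delta,K^{\theta/2}\}$,
$$\sum_{i:\ |T\cap S_i|>a\,m_i(T)}|T\cap S_i|\le\frac{3s\log K}{\log a-1+1/a}.\tag{18}$$
Indeed, for fixed $T$ and a fixed collection of groups, the exponential of $\sum_i\big(|T\cap S_i|\log a-(a-1)m_i(T)\big)$ has mean at most one. There are $e^{(2+o(1))s\log K}$ choices of $T$ and $O_N(1)$ collections, so a union bound gives (18).

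Suppose $2\le r\le d$, and let $T_1,\dots,T_r$ have size at most $2s$ and meet each good $S_i$ in at most $\delta s$ vertices. Then, over any collection of good groups,
$$\sum_i\prod_l|T_l\cap S_i|\le(1+\delta)^d\sum_i\prod_lm_i(T_l)+(O(\delta)+o(1))s^r.\tag{19}$$

To see this, first take the groups with $|T_l\cap S_i|>K^{\theta/2}m_i(T_l)$ for some $l$. By (18), they contribute $O(s)(\delta s)^{r-1}$. In every other group, all intersections are at most $2sK^{-\theta/2}$. Among these groups, those with $|T_l\cap S_i|>(1+\delta)m_i(T_l)$ for some $l$ contribute $O_\delta(s\log K)(2sK^{-\theta/2})^{r-1}=o(s^r)$. The remaining groups give the main term.

*Step 3 – Hits cannot be predicted.* For $e$ of rank at least two, let $Z_e^\circ$ count its hits by good groups, and let $\bar Z_e=\mathbb E[Z^\circ_e\mid\mathcal G_t]$. Draw $(S_i')$ from the posterior given $\mathbf X_t$, and let $Z'_e$ be the corresponding count. Then
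$$\sum_e\mathbb E\Big[\big(\mathbb E[Z_e^\circ\mid\mathbf X_t]-\bar Z_e\big)^2\Big]=\mathbb E\sum_e(Z_e^\circ-\bar Z_e)Z_e'.$$

Expand $Z'_e$ according to the good group $j$, the set of positions $I$, and the unmarked vertices of $e$. The marked vertices then range over $T_1\times\dots\times T_r$, where the $T_l$ are free parts of $S'_j$. These have size at most $2s$ whp, because $S'_j$ has the prior law. By Step 1, (19) applies whp to the good groups whose fixed parts contain the unmarked vertices.

Summing, the right side is at most $O(\delta)\sum_e\bar Z_e^2$, plus $(O(\delta)+o(1))s^d$ per good group. The exceptional events are negligible, since all sums are $O_N(n^d)$. Average over $\mathcal G_t$, use Lemmas 4(b) and 5, and let $\delta\to0$. We obtain
$$\mathbb E\sum_{e\text{ live}}\big|\mathbb E[Z_e\mid\mathbf X_t,\mathcal G_t]-\lambda/J\big|=o(n^d).\tag{20}$$

*Step 4 – Coupling.* Given $\mathcal G_t$, the laws of $\mathbf X_{t-1}$ and $\mathbf X_t$ differ only on live sets. Give the edges of $\mathbf X_t$ on these sets independent uniform arrival times in $[0,1]$. Given the earlier arrivals, the intensity on a set at stage $j$ is
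$$\frac\varphi{h_0}\Big[h_j+(1-h_j)\Pr(Z_e\ge1\mid\text{earlier arrivals},\mathcal G_t)\Big].$$
The constant intensity $\varphi h_{j-1}/h_0$ of $\mathbf X_{t-1}$ is the same expression with the probability replaced by $1-e^{-\lambda/J}$.

Construct both processes by thinning common Poisson processes. The expected number of disagreements is then the integral of the expected absolute difference of the intensities. Write $\mathbf 1[Z_e\ge1]=Z_e-(Z_e-1)_+$. By Jensen's inequality, (20) and Lemma 4(b), this integral is $O(\varphi/J^2)$ per active set, plus $o(m)$ in total. Each set is active in $J$ rounds, so composing the $W$ couplings proves the lemma. ∎

## Appendix B: Additional Proofs

### A. Elementary Inequalities

We have $\mu_1=e^{\mu_0-1}\ge\mu_0$, and $\log(\mu_1/\mu_2)=\lambda/(1-e^{-\lambda})-1>0$. Also $\mu_2'=-\mu_2(1+\mu_2)$ and $\mu_0'=\lambda\mu_2'<0$. Direct evaluation gives $1<\lambda_1<1.05$ and $\psi(\lambda_1)>0$, while $\psi\to-\infty$ as $\lambda\to0$. Next,
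$$(\log(\lambda\mu_1))'=\frac1\lambda-\frac\lambda{4\sinh^2(\lambda/2)}>0.$$
So on $(0,\lambda_1]$ we have $\lambda\mu_1-1<0.05$, and also $\lambda(1+\mu_2)<2.05$. Hence
$$\psi'=2(\mu_1-\mu_2)+\mu_2\big[1-2\lambda(1+\mu_2)(\lambda\mu_1-1)\big]>0.$$

For (5), put $u=\lambda(J+1-j)/J$. The $j$th summand is $e^{-\lambda}(e^uL(u)-1)/h_0$. The function $e^uL(u)-1=\sum_{k\ge2}e^{-(k-1)u}/k$ is decreasing and has antiderivative $(e^u-1)L(u)$. The average is therefore at most $(1-e^{-\lambda})L(\lambda)/(\lambda h_0)\le L(\lambda)/\lambda$. ∎

### B. Proof of Lemma 3

Choose a special direction uniformly. Its lines come in bundles of $\alpha$ lines that differ only in the last coordinate. From each bundle, independently keep a uniform subset of $\beta-(b-1)\alpha$ lines. Keep all lines in the other directions. This keeps exactly $P$ lines, which we number uniformly at random.

An atom on a kept special line is given to that line with probability $\zeta$. Every remaining atom is given to a uniform one of its $b-1$ other lines. These choices are independent. A non-special line receives each of its atoms with probability
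$$\frac{1-\zeta\,(\beta-(b-1)\alpha)/\alpha}{b-1}=\zeta.$$
Its atoms lie in different bundles, so these events are independent. By symmetry, the line bearing any given number is uniform. ∎

### C. Proof of Lemma 7

Assign each edge to one of its vertices. Split the edges assigned to each vertex into stars of at most $\lceil\epsilon K^{d-1}\log K\rceil$ edges, obtaining at most $2n$ stars. Within a star, the *petals* left by deleting the centre are disjoint.

Draw $\lfloor N/2\rfloor$ independent base sets, each containing every vertex independently with probability $a/K$. A base set contains the petals of a star independently, each with probability $\omega=(a/K)^{d-1}$.

Each star repeatedly inspects $\lfloor K/2\rfloor$ new base sets and selects one that contains the most remaining petals. Suppose $D$ petals remain and $D\omega\log K\ge1$. Put $t=D\omega/\log K\le2\epsilon$ and $k=\lfloor\sqrt t\log K\rfloor$. For small $\epsilon$,
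$$\Pr(\mathrm{Binomial}(D,\omega)=k)\ge(D\omega/k)^k\,e^{-2D\omega}\ge K^{-\sqrt t\log(1/\sqrt t)-2t}\ge K^{-1/2}.$$
So the step removes at least $k$ petals, except with probability $e^{-\sqrt K/3}$. A successful step lowers $\sqrt D$ by at least $\frac14\sqrt{\omega\log K}$.

If $\epsilon$ is small in terms of $a$ and $d$, then at most $aK^{d-1}$ successful steps leave fewer than $1/(\omega\log K)$ petals. Stop every star after at most that many steps. There is an outcome in which $o(nK^{d-1})$ edges remain in total and all base sets have size at most $2an/K$.

Add each centre to the base sets that its star selected. This makes at most $2anK^{d-1}$ additions. Duplicate base sets so that each copy receives at most $\lceil4an/K\rceil$ centres, which uses at most $N$ copies. Spreading the remaining edges evenly over the $N$ groups adds $o(n/K)$ vertices to each. ∎
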